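# Learning AC⁰ Functions from Nearly Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Furst, Jackson, and Smith learn AC⁰ when the input bits are mutually independent. We let the probabilities of each bit depend on the earlier bits in an arbitrary, unknown way, provided they change by a factor of at most $1\pm\delta$. Circuits of size $M$ and depth $d$ remain agnostically learnable in quasi-polynomial time for $\delta=c/\log^{d-1}M$, for all marginals and even when the order of the bits is unknown. Raising $\delta$ by a factor of $\omega(\log\log M)$ would give subexponential distribution-free agnostic learning of disjunctions.

## 1 INTRODUCTION

Linial, Mansour, and Nisan [LMN93] showed that AC⁰ can be learned from uniform examples in quasi-polynomial time. Furst, Jackson, and Smith [FJS91] extended this to mutually independent inputs in two ways. Their *direct* algorithm fits a low-degree polynomial. Their *indirect* algorithm, also found by Vazirani, maps each example back to uniform bits that could have generated it. They remark that it is unclear how the second method could work for general distributions.

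Later extensions rely on structure in the distribution. Binnendyk et al. [BCK+22] generalize the indirect method to distributions with a simple sampler that can be inverted. Chandrasekaran et al. [CGMV26] and Feng et al. [FYYZ26] justify the direct method for graphical models that mix rapidly or can be sampled locally.

We ask what happens when the dependence is weak but has no structure at all. Suppose the bits are drawn one at a time, and an all-powerful adversary who has seen the earlier bits may change the probabilities of the next one by a factor of $1\pm\delta$. We call such a distribution *nearly independent*. When the underlying bits are fair, these are the sources of Santha and Vazirani [SV86]. How large can $\delta$ be before AC⁰ stops being learnable?

A comparison of densities loses a factor of $(1+\delta)^n$, which is useless when $\delta$ is inverse polylogarithmic. The family is then very large. It includes every latent-variable model whose bits are conditionally independent with probabilities in the allowed range. It also includes the following example. Draw $n/2$ fair bits, and bias all the others up or down according to an arbitrary balanced function of these. The sum of the second half has variance $\Omega(\delta^2n^2)$, which rules out the Poincaré inequality assumed in [CGMV26]. For most choices of the function, no circuit of size $2^{o(n)}$ samples the distribution even approximately.

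We answer the question up to a factor of $\log\log M$, where $M$ is the circuit size.

- For $\delta=c_d/\log^{d-1}M$, one quasi-polynomial algorithm learns depth $d$ agnostically, and depth $d+1$ from correct labels. It uses only random examples and is told nothing about the distribution (Theorem 1).
- For $\delta$ larger by a factor of $\omega(\log\log M)$, these guarantees would give subexponential *distribution-free* algorithms for agnostically learning disjunctions and for learning DNF, respectively (Theorem 2).

The algorithm is indirect, but it does not try to make the examples uniform. It learns to *erase* a few bits of each example so that what remains passes for a random restriction. The adversary is then confined to the erased positions, where the target has low degree.

Section 2 gives definitions. Section 3 constructs the eraser, and Section 4 shows that AC⁰ functions are close to polynomials in an example together with its erased copy. Section 5 gives the learning algorithm and Section 6 the limits on $\delta$. We close with a comparison to earlier methods and some open questions.

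## 2 DEFINITIONS AND NOTATION

Boolean functions take values in $\{0,1\}$, and $[E]$ is the indicator of the event $E$. Circuits have AND and OR gates over literals. We write $\mathcal C(d,M)$ for the $n$-variable circuits with depth at most $d$ and at most $M$ gates. Throughout, $d\ge2$ is fixed and $M\ge n\ge 2$.

A distribution $\nu$ on $\{0,1\}^n$ is *$\delta$-nearly independent* if there are an ordering of the variables and numbers $\mu_i$ such that
$$\bigl|\Pr[x_i=1\mid\text{earlier variables}]-\mu_i\bigr|\le\delta m_i,\qquad m_i=\min(\mu_i,1-\mu_i),$$
for every $i$ and every possible setting of the earlier variables. Mutual independence is the case $\delta=0$. We place no bound on the parameter $\beta=\max_i1/m_i$ of [FJS91].

A *restriction* is a string $z\in\{0,1,*\}^n$, and $f\lceil z$ is the function that $f$ induces on the starred variables. A string $x$ *extends* $z$ if the two agree wherever $z_i\ne *$. The decision tree depth of $g$ is $D(g)$.

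The letter $\pi$ always denotes a distribution on restrictions with independent coordinates. We use four terms for it.

- $\pi$ is *$p$-sparse* if $0<\pi_i(*)\le p\min(\pi_i(0),\pi_i(1))$ for all $i$.
- $\pi$ is *$l$-bit* if every $\pi_i(a)$ is a multiple of $2^{-l}$.
- $\pi$ *lies under* $\nu$ if, for some ordering, $\Pr_\nu[x_i=b\mid\text{earlier variables}]\ge\pi_i(b)$ always holds for $b=0,1$.
- A random restriction $z$ is *$(k,\eta)$-close* to $\pi$ if every *$k$-test* has the same expectation under $z$ as under $\pi$, to within $\eta$. A $k$-test is the indicator that at most $k$ given coordinates hold given symbols.

A *polynomial of degree $k$* in $(x,z)$ is a sum of functions that each depend on at most $k$ of the pairs $(x_i,z_i)$. These polynomials form a space of dimension at most $(6n+1)^k$.

## 3 TURNING EXAMPLES INTO RANDOM RESTRICTIONS

### 3.1 RATIONALE

An *eraser* is a randomized map that takes $x$ to a restriction $z$ which $x$ extends. Suppose that $\pi$ lies under $\nu$ and that we know $\nu$ completely. We could go through the variables in order, keep the value $x_i=b$ with probability
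$$\pi_i(b)\big/\Pr[x_i=b\mid\text{earlier symbols of }z],$$
and write a star otherwise. Then $z$ would have distribution exactly $\pi$. This reverses the familiar description of a Santha–Vazirani source as an adversary who controls a random set of positions [ACM+14]. Cohen, Ganor, and Raz [CGR14] use the same link between biased coins and restrictions.

The conditional probabilities above are arbitrary functions and cannot be learned. However, we need $z$ to match $\pi$ only on $k$-tests. Once the earlier symbols are fixed as random variables, this requirement is a feasible linear system in the probability of keeping $x_i$. We can find a solution of that system without finding the true one.

### 3.2 ERASING ONE VARIABLE

Suppose $z_A$ has already been defined from $x_A$ and private coins, where $i\notin A$. For each $b\in\{0,1\}$ we seek a function $r(z_A)\in[0,1]$, the probability of keeping $x_i$ when it equals $b$. For a $k$-test $\phi$ on $A$, put
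$$e(\phi)=E\bigl[\phi(z_A)\bigl([x_i=b]\,r(z_A)-\pi_i(b)\bigr)\bigr].$$

We make these errors small with the boosting argument of [TTV09, HKRR18]. Given a tolerance $\zeta$, the procedure $\mathrm{Fit}(i,b)$ starts from $r=0$ and repeats the following steps.

1. Estimate every $e(\phi)$ to within $\zeta/4$, using fresh examples.
2. If all the estimates have magnitude at most $3\zeta/4$, return $r$.
3. Otherwise take a test $\phi$ with a larger estimate, of sign $\sigma$. Replace $r$ by $r-\sigma\zeta\phi/2$, clipped to $[0,1]$.

The procedure *gives up* once it has made $4/\zeta^2$ updates.

**Lemma 1** *Assume that all estimates are accurate. If Fit returns, then $|e(\phi)|\le\zeta$ for every $\phi$. If $\Pr[x_i=b\mid z_A]\ge\pi_i(b)$ always holds, then Fit does not give up.*

**Proof:** The first claim is immediate. For the second, let $r^*(z_A)=\pi_i(b)/\Pr[x_i=b\mid z_A]$, which lies in $[0,1]$. Then
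$$e(\phi)=E\bigl[\phi\,[x_i=b]\,(r-r^*)\bigr].$$
The potential $\Psi=E\bigl[[x_i=b](r-r^*)^2\bigr]$ starts at no more than 1. At an update we have $\sigma e(\phi)>\zeta/2$, and clipping only moves $r$ toward $r^*$. The new potential is therefore at most
$$\Psi-\zeta\sigma e(\phi)+\zeta^2/4<\Psi-\zeta^2/4 .$$
So there are fewer than $4/\zeta^2$ updates. □

### 3.3 FINDING AN ORDER

The order matters, because the later bits of a nearly independent string can reveal an earlier bit almost perfectly. We find a usable order by a demotion rule like the one used to learn decision lists [HSW90].

**Lemma 2** *There is an algorithm which, given $\pi,k,\eta$ and unlabeled examples from any $\nu$, runs in time $\mathrm{poly}(n^k,1/\eta)$ and either rejects or outputs an eraser. With probability at least $0.99$, both of the following hold.*

1. *If it outputs an eraser, the resulting $z$ is $(k,\eta)$-close to $\pi$.*
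2. *If $\pi$ lies under $\nu$, it does not reject.*

**Proof:** Let $\zeta=\eta/2k$. Give each variable a priority $s_i$, initially 1. A *pass* treats the variables from highest priority to lowest, breaking ties arbitrarily. For each $i$ it runs $\mathrm{Fit}(i,0)$ and $\mathrm{Fit}(i,1)$ and uses the two results to define $z_i$. If either call gives up, we increase $s_i$ by one and start a new pass. We reject if a priority exceeds $n$.

There are at most $n^2$ passes, and each function $r$ is stored as its list of updates. By Hoeffding's inequality, $\mathrm{poly}(n^k,1/\eta)$ examples make all the estimates accurate with probability $0.99$. Assume that they are.

Suppose a pass finishes. For $b\in\{0,1\}$ and any $k$-test $\phi$ on the variables treated before $i$, Lemma 1 gives
$$\bigl|E[\phi\cdot[z_i=b]]-\pi_i(b)E[\phi]\bigr|\le\zeta .$$
By subtraction, the same holds for the symbol $*$ with bound $2\zeta$. Now remove the coordinates of any $k$-test one at a time, last first. Its expectation is within $2k\zeta=\eta$ of its expectation under $\pi$.

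Next suppose $\pi$ lies under $\nu$. Let $\mathrm{pos}(i)$ be the position of $i$ in the true ordering, counted from the end. We claim that $s_i\le\mathrm{pos}(i)$ at all times. This holds initially. If $s_i=\mathrm{pos}(i)$, then every $j$ treated before $i$ satisfies
$$\mathrm{pos}(j)\ge s_j\ge s_i=\mathrm{pos}(i),$$
so $j$ precedes $i$ in the true ordering. Hence $\Pr[x_i=b\mid z_A]$ is an average of numbers that are at least $\pi_i(b)$. By Lemma 1, $s_i$ is not increased. This proves the claim, and so the algorithm does not reject. □

## 4 THE APPROXIMATION LEMMA

We now show that if $z$ is close to a sparse $\pi$ and $x$ extends $z$, then $f(x)$ is close to a low-degree polynomial in $(x,z)$. Nothing is assumed about how the stars are filled. The argument has four parts.

1. Under $\pi$ itself, $f\lceil z$ is a shallow decision tree, whatever the value of $\beta$.
2. AC⁰ functions of $z$ have nearly the same expectations as under $\pi$, and they are close to polynomials in $z$.
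3. Low degree of $f\lceil z$ can be certified by a short signed sum of such functions.
4. The coefficients of $f\lceil z$ are also short signed sums of such functions.

### 4.1 RANDOM RESTRICTIONS WITHOUT $\beta$

We use Rossman's form of the switching lemma [Ros17]. It also follows from [HMS23] by unfolding the circuit into a formula.

**Lemma 3 (Rossman)** *There is a $\lambda=O_d(\log^{d-1}M)$, with $\lambda\geq 1$, for which the following holds. Let $f\in\mathcal C(d,M)$, and let $\rho$ independently make each variable a star with probability $p$ and a fair bit otherwise. Then $\Pr[D(f\lceil\rho)\ge j]\le(p\lambda)^j$ for all $j$.*

The next step is in the spirit of the reduction from product distributions to the uniform one in [BOW10].

**Lemma 4** *If $\pi$ is $\frac1{162\lambda}$-sparse and $f\in\mathcal C(d,M)$, then $E_\pi\bigl[81^{D(f\lceil z)}\bigr]\le2$.*

**Proof:** Let $p=1/(162\lambda)$ and $a_i=\pi_i(*)/p$, so that $a_i\le\min(\pi_i(0),\pi_i(1))$. Generate $z$ in two stages. First fix each variable to $b$ with probability $\pi_i(b)-a_i(1-p)/2$, leaving it free with the remaining probability $a_i$. Then apply the restriction of Lemma 3 to the free variables. The result has distribution $\pi$.

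The first stage increases neither size nor depth. Hence $\Pr[D(f\lceil z)\ge j]\le162^{-j}$, and the expectation is at most $\sum_{j\ge0}2^{-j}$. □

### 4.2 CIRCUITS THAT READ THE RESTRICTION

The following is Braverman's theorem [Bra10], with Tal's exponent [Tal17], in the dual form given by Bazzi [Baz09].

**Lemma 5 (Braverman)** *For every circuit $G$ of size $S$ and depth $O(d)$ and every $0<\gamma<1/2$, there are polynomials $P^-\le G\le P^+$ of degree $(\log(S/\gamma))^{O(d)}$ with $E[P^+-P^-]\le\gamma$ on uniform inputs.*

**Lemma 6** *Let $\pi$ be $l$-bit with full support. Let $g(z)$ be computed by a circuit of size $S\ge n$ and depth at most $d+1$ from the indicators $[z_i=a]$. There are $k$ and $\log(1/\eta)$, both $(l+\log(S/\gamma))^{O(d)}$, such that whenever $z$ is $(k,\eta)$-close to $\pi$:*

1. *$|E\,g(z)-E_\pi\, g|\le\gamma$;*
2. *$E|g(z)-Q(z)|\le\gamma$ for some polynomial $Q$ of degree $k$.*

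**Proof:** As in the indirect method of [FJS91], sample each symbol of $\pi$ from its own block of $l$ fair bits. Every indicator is a DNF with at most $2^l$ terms, so $g$ becomes a circuit $G$ of depth $d+3$ in $nl$ bits. Take $P^\pm$ from Lemma 5 with gap $\gamma/2$, and let $k$ bound their degree.

Let $Q^\pm$ be the conditional expectations of $P^\pm$ given the sampled restriction. Then $Q^-\le g\le Q^+$ everywhere, and $E_\pi[Q^+-Q^-]\le\gamma/2$.

Each $P^\pm$ has at most $(nl+1)^k$ nonzero Fourier coefficients, each of magnitude at most $E|P^\pm|\le2$. The conditional expectation of a character of degree at most $k$ is bounded by 1 and depends on at most $k$ symbols. So $Q^\pm$ has degree $k$, and
$$|E\,Q^\pm(z)-E_\pi Q^\pm|\le2(nl+1)^k\,3^k\,\eta .$$
Choose $\eta$ to make this at most $\gamma/4$. Both claims follow, with $Q=Q^-$. □

### 4.3 CERTIFYING LOW DEGREE

To carry Lemma 4 over from $\pi$ to $z$, we express failure by a quantity that Lemma 6 controls. Trevisan and Xue [TX13] derandomize the switching lemma in this spirit, using canonical decision trees. The certificate below lets us treat Lemma 3 as a black box and keep its sharp value of $\lambda$.

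Let $z^U\in\{0,1\}^n$ have a 1 in position $i$ exactly when $z_i=1$ or $i\in U$. Define
$$c_{g,T}(z)=\prod_{i\in T}[z_i=*]\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\,g(z^U).\tag{1}$$
By Möbius inversion, these integers are the coefficients of $g\lceil z$. That is, $g(x)=\sum_Tc_{g,T}(z)\prod_{i\in T}x_i$ whenever $x$ extends $z$. Expanding a decision tree by the rule $g=(1-x_i)g_0+x_ig_1$ shows that $\sum_T|c_{g,T}|\le3^{D(g\lceil z)}$. Hence
$$\sum_Tc_{g,T}(z)^2\le9^{D(g\lceil z)}.\tag{2}$$

Fix a circuit $f\in\mathcal C(d,M)$ and order the inputs of each gate. A *prefix* is the function computed by a gate when it keeps only its first $j$ inputs, for some $j\ge1$. There are at most $M(M+2n)\le3M^2$ prefixes, and all belong to $\mathcal C(d,M)$. For $t\ge1$ put
$$W(z)=\sum_{\text{prefixes }g}\ \sum_{t<|T|\le2t}c_{g,T}(z)^2 .$$

**Lemma 7** *If $W(z)=0$, then $f\lceil z$ has degree at most $t$.*

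**Proof:** We show that every restricted prefix has degree at most $t$. Take the gates from the bottom up, and the prefixes of each gate by increasing length. Each prefix is the AND or OR of at most two functions, each of which is a literal or an earlier prefix. By induction its restriction has degree at most $2t$. Since $W(z)=0$, it has no monomials of degree $t+1,\dots,2t$. □

### 4.4 CONSTRUCTING THE POLYNOMIAL

**Lemma 8 (Approximation Lemma)** *Let $\pi$ be $l$-bit and $\frac1{162\lambda}$-sparse, and let $0<\gamma<1/2$. There are $k$ and $\log(1/\eta)$, both $(l+\log(M/\gamma))^{O(d)}$, with the following property. Let $(x,z)$ be any random pair such that $z$ is $(k,\eta)$-close to $\pi$ and $x$ extends $z$. Then every $f\in\mathcal C(d,M)$ has a polynomial $P$ of degree $k$ with*
$$E\,|f(x)-P(x,z)|\le\gamma .$$

**Proof:** Let $t=\lceil\log_3(16M/\gamma)\rceil$ and put
$$F(x,z)=\sum_{|T|\le t}c_{f,T}(z)\prod_{i\in T}x_i,\qquad V(z)=\sum_{|T|\le t}c_{f,T}(z)^2 .$$
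By (2) and Lemma 4, $E_\pi V^2\le2$. A prefix contributes to $W$ only if its restricted depth $D$ exceeds $t$, and it then contributes at most $9^D\le9^{-t}81^D$. So $E_\pi W\le6M^29^{-t}$.

By (1), both $W$ and $V^2$ are signed sums of $M^{O(t)}$ terms. Each term is an AND of star indicators and at most four functions $g(z^U)$, so it is a circuit of depth $d+1$ and size $4M+1$ in the indicators. Apply the first part of Lemma 6 to every term, with a sufficiently small error $M^{-O(t)}$. For the actual $z$ this gives
$$E\,V^2\le3,\qquad E\,W\le7M^29^{-t}.$$

If $W=0$, then $F(x,z)=f(x)$ by Lemma 7. Otherwise $W\ge1$. In every case $|F|\le V$, because the coefficients are integers. The Cauchy–Schwarz inequality now gives
$$E|f-F|\le E\bigl[(1+V)\,[W\ge1]\bigr]\le(1+\sqrt3)\sqrt7\,M3^{-t}\le\gamma/2 .$$

Finally, expand $F$ using (1). It has at most $(2n+1)^t$ terms, each of the form $\pm f(z^U)\prod_{i\in T}x_i[z_i=*]$. By the second part of Lemma 6, we can replace each $f(z^U)$ by a polynomial with mean absolute error at most $\gamma/(2(2n+1)^t)$. This adds at most $\gamma/2$ to the error. The resulting polynomial has degree $(l+\log(M/\gamma))^{O(d)}$. □

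## 5 LEARNING BY ERASURE

### 5.1 THE ALGORITHM

Given $M$ and $0<\epsilon<1$, set
$$\delta=\frac1{3240\lambda},\qquad\gamma=\frac\epsilon{3000M},\qquad\tau=\frac\gamma{4n},\qquad l=\Bigl\lceil\log_2\frac1{\delta\tau}\Bigr\rceil .$$
Take $k$ and $\eta$ from Lemma 8 for error $\gamma/2$. The *loss* of a real value $v$ is $\max(0,1-v)$ on label 1 and $\max(0,v)$ on label 0.

**Algorithm 1** *Given random examples $(x,y)$:*

1. *Compute estimates $\mu_i'$ of $\Pr[x_i=1]$ to within $\delta\tau$. Let $m_i'=\min(\mu_i',1-\mu_i')$, and discard the variables with $m_i'<\tau$.*
2. *Let $\pi_i(1)$ and $\pi_i(0)$ be $\mu_i'-4\delta m_i'$ and $1-\mu_i'-4\delta m_i'$, rounded down to multiples of $2^{-l}$. Give the remaining probability to $*$.*
3. *Construct an eraser by Lemma 2. Reject if that construction rejects.*
4. *Draw $\mathrm{poly}(n^k,1/\epsilon)$ new examples and erase each one. By linear programming, find the polynomial $P(x,z)$ of degree $k$ with the least total loss.*
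5. *Choose $\theta$ to minimize the training error of $h=[P(x,z)>\theta]$.*
6. *Try $O(1/\epsilon)$ random settings of the eraser's coins. Output $h$ with the setting that does best on a fresh sample.*

Steps 4 and 5 are the polynomial regression of [KKMS08], with a one-sided loss. Step 6 makes the hypothesis a deterministic function of $x$.

### 5.2 BOUNDS ON ERROR AND TIME

Assume that the estimates in Step 1 and the conclusions of Lemma 2 are correct. This fails with probability at most $0.02$.

**Lemma 9** *The distribution $\pi$ is $\frac1{162\lambda}$-sparse. If $\nu$ is $\delta$-nearly independent, then $\pi$ lies under the marginal of $\nu$ on the retained variables.*

**Proof:** Rounding changes each value by at most $\delta\tau\le\delta m_i'$. So $8\delta m_i'\le\pi_i(*)\le10\delta m_i'$, and $\pi_i(b)\ge(1-5\delta)m_i'\ge m_i'/2$ for $b=0,1$. Thus $\pi$ is $20\delta$-sparse, which is the first claim.

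For the second, $\Pr[x_i=1]$ is within $\delta m_i$ of $\mu_i$ and within $\delta m_i'$ of $\mu_i'$. Hence $m_i\le\frac{1+\delta}{1-\delta}m_i'\le\frac32m_i'$. Every conditional probability of $x_i=1$ given the earlier variables is therefore within $2\delta m_i+\delta m_i'\le4\delta m_i'$ of $\mu_i'$. Averaging over the discarded variables preserves this bound. □

So the algorithm does not reject a $\delta$-nearly independent distribution. From here on, let $\nu$ be *any* distribution that it does not reject.

The probability that some discarded variable takes its rare value is at most $2n\tau=\gamma/2$. Fix those variables to their common values and apply Lemma 8. Every $g\in\mathcal C(d,M)$ then has a polynomial $P_g$ of degree $k$ with $E|g(x)-P_g(x,z)|\le\gamma$.

We compare the regression with a reference function $R(x)$, chosen as follows.

- For arbitrary labels, $R$ is the best circuit in $\mathcal C(d,M)$. Its loss is the indicator of a mistake. Call its error rate $\mathrm{opt}$.
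- For labels given by a circuit in $\mathcal C(d+1,M)$, let $g_j$ be the at most $3M$ inputs to the top gate. Take $R=\sum_jg_j$ if that gate is an OR, and $R=1-\sum_j(1-g_j)$ if it is an AND. The loss of $R$ is always zero, and we put $\mathrm{opt}=0$.

In both cases some polynomial $P^*$ of degree $k$ has $E|R-P^*|\le3M\gamma=\epsilon/1000$. By Markov's inequality, with probability $0.99$ the sample mean of $|R-P^*|$ is at most $\epsilon/10$. By Hoeffding's inequality, with probability $0.99$ the mean sample loss of $R$ is at most $\mathrm{opt}+\epsilon/10$. The loss is 1-Lipschitz, so the polynomial found in Step 4 has mean sample loss at most $\mathrm{opt}+\epsilon/5$.

For $\theta$ uniform in $(0,1)$, the probability that $[P>\theta]$ misclassifies an example is at most the loss of $P$ on it. So the training error in Step 5 is also at most $\mathrm{opt}+\epsilon/5$. Thresholds of degree-$k$ polynomials have VC dimension at most $(6n+1)^k$. With probability $0.99$, the true error of the randomized hypothesis is thus at most $\mathrm{opt}+3\epsilon/10$.

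By Markov's inequality, a random setting of the coins has error at most $\mathrm{opt}+2\epsilon/5$ with probability at least $\epsilon/11$. Hence with probability $0.99$, Step 6 finds a setting with error at most $\mathrm{opt}+\epsilon$. The failure probabilities sum to less than $1/10$, and $l=O(\log(M/\epsilon))$. We have proved the following.

**Theorem 1** *For each $d\ge2$ there is a $c_d>0$ with the following property. Algorithm 1 runs in time $2^{(\log(M/\epsilon))^{O(d)}}$. For every distribution of examples, with probability at least $9/10$, it either rejects or outputs a hypothesis $h$ such that:*

*(a) $\Pr[h(x)\ne y]\le\min_{f\in\mathcal C(d,M)}\Pr[f(x)\ne y]+\epsilon$;*

*(b) $\Pr[h(x)\ne y]\le\epsilon$ if the labels are computed by a circuit in $\mathcal C(d+1,M)$.*

*If the inputs are $(c_d/\log^{d-1}M)$-nearly independent, then with probability at least $9/10$ it outputs such a hypothesis.*

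## 6 HOW MUCH DEPENDENCE CAN BE TOLERATED

### 6.1 A CIRCUIT THAT READS A BIAS

For slightly larger $\delta$, the adversary can write a message into the biases and a depth-$d$ circuit can read it. We use a version of the approximate majority circuits of O'Donnell and Wimmer [OW07] and Amano [Ama09]. We include the proof because we need its error bounds.

**Lemma 10** *Let $w$ be an integer, $1\le K\le w/8$, $L=e^{K/2}$, and $\delta'=K(4/w)^{d-1}$. There is a formula $B$ of depth $d$, an OR of ANDs at the top, with at most $2^{2dw}$ gates and variables, such that:*

1. *on fair bits, $\Pr[B=0]\le e^{-L}$;*
2. *on independent bits with one of the two means $(1\pm\delta')/2$, $\Pr[B=1]\le2/L$.*

**Proof:** Let $G_1$ be the AND of $w$ variables, and write $a_j=\Pr[G_j=1]$ on fair bits. Let $G_{j+1}$ be the AND of $N_j$ disjoint copies of $\neg G_j$, where $N_j$ is least such that $(1-a_j)^{N_j}\le2^{-w}$. Then $2^{-w-1}\le a_j\le2^{-w}$ and $N_j\le w2^{w+1}$. Also $N_ja_j\ge w/2$, because $1-a\ge4^{-a}$ for $0\le a\le1/2$.

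Let $a_j'$ be the corresponding probability under either biased mean. We claim that
$$|\ln(a_j'/a_j)|\ge u_j:=\delta'(w/4)^j\qquad\text{for } j\le d-1 .$$
For $j=1$, the left side is $w|\ln(1\pm\delta')|\ge u_1$. For $j\le d-2$ we have $u_j\le1$, so the claim for $j$ gives $|a_j'-a_j|\ge a_ju_j/2$. Therefore
$$|\ln(a_{j+1}'/a_{j+1})|=N_j\,|\ln(1-a_j')-\ln(1-a_j)|\ge N_ja_ju_j/2\ge u_{j+1}.$$

Now $u_{d-1}=K$, and $G_{d-1}$ is monotone or antimonotone. So one of the two means gives $a_{d-1}'\le a_{d-1}/L^2$. Let $B$ be the OR of $\lceil L/a_{d-1}\rceil$ disjoint copies of $G_{d-1}$. Its two errors are at most $e^{-L}$ and $(L+1)/L^2$. Every fan-in lies between 2 and $2^{2w}$, which gives the size bound. □

### 6.2 ENCODING AN ARBITRARY DISTRIBUTION

**Theorem 2** *Let $\delta(M)=\omega(\log\log M/\log^{d-1}M)$. Suppose an algorithm running in time $2^{\mathrm{polylog}(M/\epsilon)}$ achieves guarantee (a) of Theorem 1 for all $\delta(M)$-nearly independent distributions. Then for every $\kappa>0$, disjunctions on $v$ variables can be agnostically learned to excess error $1/v$, under all distributions, in time $2^{O(v^\kappa)}$. If the algorithm achieves guarantee (b), the same conclusion holds for learning $v$-term DNF from correct labels.*

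**Proof:** Fix a small $\alpha>0$. Let $M=2^{\lceil v^\alpha\rceil}$, $w=\lfloor(\log_2M)/8d\rfloor$, and $L=v^3$. Then $K=2\ln L=O(\log\log M)$. For large $v$, Lemma 10 applies with $\delta'\le\delta(M)$, and $B$ has size at most $M^{1/4}$.

Encode $u\in\{0,1\}^v$ by a random string $x$ with one block of inputs to $B$ for each of the $2v$ literals. A block consists of fair bits or of biased bits, according to the truth value of its literal. For any distribution of $u$, the conditional mean of a bit of $x$ given any other bits is an average of numbers within $\delta'/2$ of $1/2$. So $x$ is $\delta'$-nearly independent. Except with probability $4/v^2$, the formula $B$ identifies the type of every block correctly.

For disjunctions, give fair blocks to the true literals. Replacing each literal by a copy of $B$ and merging the OR gates turns a disjunction into a member of $\mathcal C(d,M)$. Its error rate grows by at most $4/v^2$. Run the assumed learner on encoded examples with $\epsilon=1/2v$, and classify a new $u$ by encoding it. The time is $2^{v^{O(\alpha)}}$.

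For DNF we must supply correct labels even when decoding fails. Give biased blocks to the true literals, and read each literal with $\neg B$. Call a variable *blank* if both of its literals are read as false. Let $f(x)=1$ if some variable is blank or if the DNF is satisfied by the literals as read.

This $f$ lies in $\mathcal C(d+1,M)$. Each term merges with the top AND gates of the copies of $\neg B$. Each test for a blank variable is an AND of two copies of $B$, which distributes into an OR of at most $M^{1/2}$ circuits of depth $d-1$.

Give $x$ the label 1 if it has a blank variable, and the label of $u$ otherwise. This equals $f(x)$ unless a false literal is read as true, which has probability at most $ve^{-v^3}$. For small $\alpha$ the learner draws at most $2^v$ examples, so with high probability all its labels are correct. Finally, $f(x)$ equals the label of $u$ except with probability $4/v^2$, and we conclude as before. □

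The best published running times we know for these two problems are $2^{\tilde O(v^{1/3})}$ [DKR25, KS04].

The same encoding shows unconditionally that polynomials in $x$ of polylogarithmic degree are inadequate in this range of $\delta$. By the approximate degree bound of [NS94] and linear programming duality, there is a distribution of $u$ under which mean absolute error below $1/3$ for OR requires degree $\Omega(\sqrt v)$. Suppose $P(x)$ approximates the encoded OR with mean absolute error $1/4$. Then $E[P(x)\mid u]$ has no larger degree and approximates OR with error at most $1/4+4/v^2$. So $P$ has degree $\Omega(\log^{1/(2\alpha)}M)$, and $\alpha$ was arbitrary.

## 7 COMPARISON OF APPROACHES

Furst, Jackson, and Smith expected their direct method to be the one that would reach dependent inputs. Here it is the indirect idea that extends. The eraser takes the place of their randomized inverse, with two relaxations. It recovers only part of the underlying randomness, and its output needs to pass only $k$-tests. For these reasons the distribution need not have an efficient sampler, as it must in [FJS91, BCK+22].

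Theorem 1 is incomparable with the results on graphical models [CGMV26, FYYZ26]. Those allow interactions of constant strength but require structure. We allow arbitrary interactions but require them to be weak. Our running time does not depend on $\beta$, although the use of Lemma 5 makes its exponent larger than the best one known for uniform inputs.

Algorithm 1 also checks its own assumption. It verifies the one property it uses, that $z$ is close to $\pi$, so its guarantee holds on every distribution that it accepts. In the terminology of Rubinfeld and Vasilyan [RV23], it is a tester-learner that accepts all nearly independent distributions at once.

## 8 OPEN QUESTIONS

A factor of $\log\log M$ separates Theorems 1 and 2. Is quasi-polynomial learning possible at $\delta=\log\log M/\log^{d-1}M$?

Our polynomials read both $x$ and $z$. We do not know whether polynomials in $x$ alone suffice in the range of Theorem 1. A positive answer would extend the Gram–Schmidt method proposed in [FJS91] to these distributions.

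Lemma 8 allows the adversary to see the whole restriction before filling in any star. Only the construction of the eraser uses the fact that bits are drawn one at a time. Can an eraser be learned efficiently against this stronger adversary?
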